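# Density Estimation in High Dimensions Without Assuming Sparsity: Bounded Log-Concave Tilts of a Gaussian Baseline

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A common way around the curse of dimensionality is to assume that a density equals a baseline times an unknown factor that depends on few variables. We show that if the baseline is the standard Gaussian and the factor is log-concave and bounded by a constant, then this assumption holds approximately, after a rotation. The error is governed by one observable number, the second moment deficit $d-\mathbf E|X|^2$. If the deficit is at most $D\ge1$, then $r$ directions computed from the mean and covariance give $L^1$ error $O(D(\log\log r)^2/\log r)$ in every dimension $d$. This is optimal up to the iterated logarithm. For convex sets with Gaussian volume bounded below, it gives the junta theorem conjectured by De, Nadimpalli and Servedio, up to an additive constant in the total influence and a squared logarithm in the exponent. We deduce that the minimax $L^1$ risk from $n$ observations is $\min\{1,D/\log(n/d)\}$, up to a factor of order $(\log\log(n/d))^2$, when $D\le\sqrt d$ and $16d\le n\le e^{cd}$. For fixed $D$ and fixed accuracy, $O(d)$ observations and time polynomial in $d$ suffice.

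**Keywords:** nonparametric density estimation, sparsity, log-concavity, Gaussian splitting, high dimensionality

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on $\mathbf R^d$, where $d$ may be comparable to $n$. Smoothness alone does not make $f$ estimable in this regime, and neither does log-concavity [2]. Existing methods therefore add structure, such as a symmetry [3] or a graphical model [4]. The density rodeo of Liu, Lafferty and Wasserman [1] starts from

$$f(x)=g(x_R)\,b(x),\tag{1}$$

where $b$ is a baseline, for instance a Gaussian, and $R$ is a small unknown set of coordinates. Non-Gaussian component analysis [5] replaces $R$ by a subspace. In both cases the low dimension of $g$ is a postulate. We ask when it can be proved, and what can be estimated without it.

Let $b$ be the standard normal density. For $\Lambda\ge3$ and $D\ge1$, let $\mathcal F_d(D,\Lambda)$ be the class of densities

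$$f=g\,b,\qquad g\text{ log-concave},\qquad g\le\Lambda,\qquad d-\mathbf E_f|X|^2\le D.\tag{2}$$

This is a selection model, in which a Gaussian draw $x$ is kept with probability $g(x)/\Lambda$. The factor $g$ may depend on all $d$ variables and need not be continuous. Truncation to an unknown convex set is an example. Throughout, $C$ and $c$ denote positive constants that depend at most on $\Lambda$, and

$$\psi(u)=\frac{(\log\log u)^2}{\log u},\qquad u\ge16 .$$

There are two main results.

* **Sparsity is automatic (Theorem 1).** Every $f\in\mathcal F_d(D,\Lambda)$ is within $CD\psi(r)$ in $L^1$ of a density of the form (1) with $|R|\le r$, in coordinates determined by the first two moments of $f$. No bound valid in all dimensions can be smaller than $c\min\{1,D/\log r\}$.
* **The minimax risk (Theorem 2).** One estimator, which does not need to know $D$, has $L^1$ risk at most $CD\psi(n/d)$. If $D\le\sqrt d$ and $16d\le n\le e^{cd}$, every estimator has worst-case risk at least $c\min\{1,D/\log(n/d)\}$.

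Thus accuracy $\epsilon$ is reached with $d\cdot\exp\{C(D/\epsilon)\log^2(2D/\epsilon)\}$ observations. The general guarantees for learning convex sets and convex truncations, due to Klivans et al. [6] and Kontonis et al. [7], use $d^k$ observations. Their $k$ is at least the squared Gaussian surface area divided by $\epsilon^2$, which can be of order $D/\epsilon^2$ in our class. Vempala [8] showed that principal components find the relevant subspace of a convex set that is assumed to be low dimensional. Xu, Chen and Lafferty [9] proved a related screening property for sparse convex regression.

Theorem 1 can be read as a stability theorem. A log-concave tilt of $b$ with unit variance in some direction splits off a Gaussian factor there. Quantitative versions are due to De Philippis and Figalli [10] and Courtade and Fathi [11], with bounds that grow with the number of directions split off. The bounds of Zahm et al. [12] require the *sum* of the discarded eigenvalues to be small. Here only the *largest* discarded eigenvalue must be small, while the sum need only be bounded.

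For symmetric convex sets, the deficit is a multiple of the total convex influence $I$ of De, Nadimpalli and Servedio [13]. By analogy with Friedgut's theorem [14], they conjectured that $2^{O(I/\epsilon)}$ directions suffice for error $\epsilon$. The closest results that we know are the sparsification theorem for Gaussian suprema of De et al. [15] and its single-exponential refinement [16]. Combined with a pruning step, the latter gives an exponent that is polynomial in $I/\epsilon$.

To reach a nearly linear exponent we use two further facts.

1. Smoothing the level sets of $g$ for time $t$ moves them by $\sqrt{Dt}$, but smoothing and then thresholding moves them by only $Dt$. This is a dimension-free Gaussian counterpart of a familiar property of threshold dynamics [17].
2. A smoothed level set is close to a polynomial with $\exp\{O(t^{-1}\log^2(1/t))\}$ terms.

Section 2 describes the estimator and Section 3 gives two polynomial-time variants. Section 4 contains examples. Section 5 states the theory, and Section 6 discusses what remains open. Most proofs are in the appendix.

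## 2 The Estimator

Let $\gamma$ be the standard Gaussian measure, $\Phi$ the normal distribution function and $\|\cdot\|_p$ the norm of $L^p(\gamma)$. For a subspace $E$, let $\Pi_E$ be conditional expectation under $\gamma$ given the projection $x_E$. Then

$$f_E=(\Pi_Eg)\,b$$

has the same marginal as $f$ on $E$, and is independent standard normal on $E^\perp$. It has the form (1).

### 2.1 Choosing the Directions

Let $\mu$ and $\Sigma$ be the mean and covariance of $f$, and set

$$M=\mathrm{Id}-\Sigma+\mu\mu^T=\mathrm{Id}-\mathbf E XX^T+2\mu\mu^T.\tag{3}$$

If $g$ is constant along $v$, then $v^TMv=0$. This quadratic form takes the place of the derivative statistic of the rodeo. We keep the leading eigenvectors of its sample version $\widehat M$.

### 2.2 Fitting the Remaining Factor

Let $\mathrm{He}_j=(-1)^j\nabla^jb/b$ be the Hermite tensor of order $j\ge0$. For a tuple $\mathbf v=(v_1,\dots,v_j)$ of unit vectors put

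$$H_{\mathbf v}=\langle v_1\otimes\dots\otimes v_j,\mathrm{He}_j\rangle/\sqrt{j!}.$$

Then $\|H_{\mathbf v}\|_2\le1$, and $H_{\mathbf v}$ is 1-Lipschitz in each $v_i$ as an element of $L^2(\gamma)$. For $0<t\le1/2$ and a large absolute constant $a_0$, define

$$\eta=t^2,\qquad k=\lceil t^{-1}\log(1/\eta)\rceil,\qquad B=e^{a_0t^{-1}\log^2(1/t)},\qquad m=\lceil B^2/\eta^2\rceil,\qquad L=\lceil t^{-2}\rceil .$$

Fix an $\eta/(kB)$-net of the unit sphere with at most $(3kB/\eta)^d$ points. Let $\mathcal Q_t$ consist of $0$ and all sums $\frac Bm\sum_{i\le m}\pm H_{\mathbf v_i}$, where each $\mathbf v_i$ has at most $k$ entries, all taken from the net. Our sieve is

$$\mathcal G_{d,t}=\Big\{\frac\Lambda L\sum_{l\le L}\mathbf 1\{Q_l>\theta_t\}:Q_l\in\mathcal Q_t\Big\},\qquad\theta_t=\tfrac12\big(\tfrac12+\Phi(t)\big).$$

By counting, there is an absolute constant $a_1$ such that each member depends on at most $J_t$ linear forms and

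$$\log|\mathcal G_{d,t}|\le d\,J_t,\qquad J_t=e^{a_1t^{-1}\log^2(1/t)}.\tag{4}$$

For $r$ at least an absolute constant $r_0\ge16$, let $t_r$ be the smallest $t\le1/2$ with $J_t\le\sqrt r$. Then $t_r\le C\psi(r)$. Figure 1 gives the procedure.

> 1. Set $\nu=n/d$ and $r=\lceil\nu^{1/4}\rceil$. If $r<r_0$, output $b$.
> 2. Compute $\widehat M$ from the first $\lceil n/2\rceil$ observations. Let $\widehat E$ be the span of its leading $r'=\min(r,d)$ eigenvectors.
> 3. Project $\lfloor\nu/2\rfloor$ further observations onto $\widehat E\cong\mathbf R^{r'}$.
> 4. Take as candidates the standard normal density on $\widehat E$ and its normalized tilts by the members of $\mathcal G_{r',t_r}$ that have positive integral. Select one by the minimum distance rule of Appendix A.
> 5. Output $\widehat f$, the product of this density and the standard normal density on $\widehat E^\perp$.

*Figure 1: The estimator.*

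Steps 2 and 3 take $O(nd^2)$ arithmetic operations and one eigendecomposition. The cost of Step 4 is bounded in terms of $n/d$ and $\Lambda$ alone, although it is not polynomial in $n/d$.

## 3 Extensions

### 3.1 A Series Version

Step 4 can be replaced by a Hermite series. The price is an additive term in the sample size that does not involve $d$.

**Proposition 1.** *Given $D$, $\Lambda$ and $0<\epsilon\le1$, there is an estimator computable in time polynomial in $n$ whose $L^1$ risk on $\mathcal F_d(D,\Lambda)$ is at most $\epsilon$ whenever*

$$n\ge d\exp\Big\{C\frac D\epsilon\log^2\frac{2D}\epsilon\Big\}+\exp\Big\{C\frac{D^2}{\epsilon^3}\log^3\frac{2D}\epsilon\Big\}.$$

### 3.2 A Coordinate Version

If (1) holds exactly in the given coordinates, the diagonal of $\widehat M$ is enough, and it costs $O(nd)$ operations. No lower bound on the strength of the relevant variables is needed.

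**Proposition 2.** *Let $f=g(x_R)b$ with $g$ log-concave and $g\le\Lambda$, and let $\log(nd)\le n$. Put $\widehat R=\{j:\widehat M_{jj}>\lambda\}$, where $\lambda=C\sqrt{\log(nd)/n}$. With probability at least $1-1/n$, we have $\widehat R\subseteq R$ and*

$$\int|f-f_{\widehat R}|\le C\sqrt{|R|}\,\big(\log(nd)/n\big)^{1/8}.$$

## 4 Examples

**Example 1 (Norm penalties).** Let $g\propto e^{-\|x\|_*}$ for any norm with Gaussian mean at most $w$. Jensen's inequality gives $g\le e^w$. Integration by parts shows that the deficit is $\mathbf E_f\|X\|_*\le w$. For fixed $w$, all these densities can therefore be estimated to any fixed accuracy from $O(d)$ observations, without knowing the norm. For $\|x\|_*=\|x\|_\infty/\sqrt{\log d}$ the matrix $M$ is scalar, so its eigenvalues do not decay at all.

**Example 2 (No condition on the deficit).** By Cauchy–Schwarz, the deficit never exceeds $\sqrt{2\Lambda d}$. So for $16d\le n\le e^{cd}$, the minimax risk over *all* log-concave tilts bounded by $\Lambda$ lies between

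$$c\min\{1,\sqrt d/\log(n/d)\}\qquad\text{and}\qquad C\sqrt d\,\psi(n/d).$$

## 5 Asymptotic Properties

All bounds below are uniform in $d$. We restate (2) as three assumptions.

**Assumption 1 (A1).** *Shape: $f=gb$ is a density and $g$ is log-concave.*

**Assumption 2 (A2).** *Boundedness: $g\le\Lambda$, where $\Lambda\ge3$.*

**Assumption 3 (A3).** *Deficit: $\mathcal I(g):=\int(d-|x|^2)\,g\,d\gamma\le D$, where $D\ge1$.*

The Brascamp–Lieb inequality gives $\Sigma\preceq\mathrm{Id}$. Jensen's inequality gives $|\mu|^2\le\log\mathbf Ee^{\langle\mu,X\rangle}\le\log\Lambda+|\mu|^2/2$. Hence

$$M\succeq0,\qquad\operatorname{tr}M=\mathcal I(g)+2|\mu|^2\le CD,\qquad\mathcal I(g)\ge-|\mu|^2\ge-2\log\sup g.\tag{5}$$

For a convex set $K$ write $\mathcal I(K)=\mathcal I(\mathbf 1_K)$. If $\gamma(K)=a$, then (5) gives $\mathcal I(K)\ge-2a\log(1/a)\ge-1$. We set $\bar{\mathcal I}(K)=\mathcal I(K)+2\ge1$.

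Let $K_z=\{g\ge e^{-z}\}$ and $\omega(dz)=e^{-z}dz$ on $[-\log\Lambda,\infty)$. The set $\{(x,z):x\in K_z\}$ is convex, and

$$g=\int\mathbf 1_{K_z}\,\omega(dz),\qquad\int\bar{\mathcal I}(K_z)\,\omega(dz)=\mathcal I(g)+2\Lambda\le CD.\tag{6}$$

We use the Ornstein–Uhlenbeck operators $P_t\varphi(x)=\int\varphi(e^{-t}x+\sqrt{1-e^{-2t}}\,y)\,\gamma(dy)$, and put $U_t(x,z)=P_t\mathbf 1_{K_z}(x)$.

A *polyhedron* is a set $\bigcap_i\{\langle u_i,x\rangle\le h_i\}$ with nonempty interior and finitely many unit normals $u_i$, one for each facet. Let $\sigma_i$ be the integral of $b$ over the $i$th facet. Then $S(K)=\sum_i\sigma_i$ is the Gaussian surface area.

**Lemma 1.** *For a polyhedron $K$, with absolute constants,*

$$\sum_i|h_i|\sigma_i\le C\bar{\mathcal I}(K),\qquad S(K)\le C\sqrt{\bar{\mathcal I}(K)},\qquad S(K)\le\int\max_i\langle u_i,x\rangle_+\,d\gamma.\tag{7}$$

*Under A1–A3, for every $t>0$,*

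$$\|g-P_tg\|_1\le\int\|\mathbf 1_{K_z}-P_t\mathbf 1_{K_z}\|_1\,\omega(dz)\le C\sqrt{Dt}.\tag{8}$$

Thresholding squares the error in (8).

**Lemma 2.** *Assume A1–A3 and $0<t\le1/2$. Let $A$ be measurable with $\{U_t>\Phi(t)\}\subseteq A\subseteq\{U_t>1/2\}$, and put $g_A(x)=\omega\{z:(x,z)\in A\}$. Then $\|g-g_A\|_1\le CDt$.*

The next lemma is the interpolation step behind the sparsification theorem of [16], which combines Sudakov's inequality with the Brascamp–Lieb inequality. We claim no novelty for it, and we include a proof.

**Lemma 3.** *Let $F_0(x)=\max_i(\langle u_i,x\rangle-h_i)$ be a finite maximum. Suppose that $u_i,u_i'$ are unit vectors with $|u_i-u_i'|\le\alpha$. Then there are numbers $h_i'$ such that $F_1(x)=\max_i(\langle u_i',x\rangle-h_i')$ satisfies $\|F_0-F_1\|_2\le2\alpha$.*

**Lemma 4.** *Let $0<t\le1/2$ and let $K$ be convex with $\bar{\mathcal I}(K)\le t^{-2}$. Then $\|P_t\mathbf 1_K-Q\|_1\le Ct^2$ for some $Q\in\mathcal Q_t$.*

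**Lemma 5.** *Under A1–A3, for every $0<t\le1/2$ there is $g^*\in\mathcal G_{d,t}$ with $\|g-g^*\|_1\le CDt$.*

Lemma 5 shows that good directions exist. The next lemma lets the moments find them.

**Lemma 6.** *Assume A1–A3. For subspaces $E\subseteq F$, let $\Delta$ be the trace of the quadratic form $M$ on $F\cap E^\perp$. Then $\|\Pi_Fg-\Pi_Eg\|_1\le C(D\Delta)^{1/4}$.*

**Lemma 7.** *Let $D\le\sqrt d$ and $16d\le n\le e^{cd}$. Then $\mathcal F_d(D,3)$ contains at least $e^{4n}$ densities whose mutual $L^1$ distances are at least $c\min\{1,D/\log(n/d)\}$.*

**Theorem 1.** *(a) Assume A1–A3 and let $r\ge16$ be an integer. Let $E$ be any subspace such that $v^TMv\le(1+\operatorname{tr}M)/r$ for all unit vectors $v\perp E$. Then*

$$\int|f-f_E|\le CD\,\frac{(\log\log r)^2}{\log r}.\tag{9}$$

*In particular, (9) holds for the span of the leading $\min(r,d)$ eigenvectors of $M$.*

*(b) For every $D\ge1$ and every $r$ above an absolute constant, there is $gb\in\mathcal F_{r^2}(D,3)$ such that $\|g-\tilde g\|_1\ge c\min\{1,D/\log r\}$ for every function $\tilde g$ of $r$ linear forms.*

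**Corollary 1.** *Let $K\subseteq\mathbf R^d$ be convex with $\gamma(K)\ge a>0$, and let $0<\epsilon\le1$. There is a convex set $K^*$ with $\gamma(K\triangle K^*)\le\epsilon$ that depends on at most*

$$\exp\Big\{C_a\frac{\bar{\mathcal I}(K)}\epsilon\log^2\frac{2\bar{\mathcal I}(K)}\epsilon\Big\}$$

*linear forms. The constant $C_a$ depends only on $a$.*

**Theorem 2.** *Let $n\ge16d$. The estimator of Figure 1 satisfies, for all $D\ge1$ simultaneously,*

$$\sup_{f\in\mathcal F_d(D,\Lambda)}\mathbf E\int|\widehat f-f|\le CD\,\frac{(\log\log(n/d))^2}{\log(n/d)}.\tag{10}$$

*If also $D\le\sqrt d$ and $n\le e^{cd}$, then*

$$\inf_{\tilde f}\sup_{f\in\mathcal F_d(D,\Lambda)}\mathbf E\int|\tilde f-f|\ge c\min\Big\{1,\frac D{\log(n/d)}\Big\},\tag{11}$$

*where the infimum is over all estimators.*

**Proof.** The facts (T1)–(T8) are listed in Appendix A. For (10) we may assume $r\ge r_0$, since otherwise the bound is trivial.

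By (T8) and Markov's inequality, $2\|\widehat M-M\|_{\rm op}\le1/r$ except with probability $C\nu^{-1/4}$. On this event, Weyl's inequality gives, for every unit $v\perp\widehat E$,

$$v^TMv\le\lambda_{r+1}(M)+1/r\le(1+\operatorname{tr}M)/r.$$

So $\int|f-f_{\widehat E}|\le CD\psi(r)$ by Theorem 1.

Now condition on $\widehat E$. The projected observations have density $\Pi_{\widehat E}g$ relative to the Gaussian measure on $\widehat E$. This function is log-concave by (T1), is at most $\Lambda$, and has deficit at most $\operatorname{tr}(\mathrm{Id}-\Sigma)\le CD$. By Lemma 5, some candidate in Step 4 is within $CDt_r$ of the projected density, because normalization at most doubles an $L^1$ error. By (4), there are at most $1+e^{r^2}$ candidates. Hence (T7) bounds the risk of Step 4 by

$$CDt_r+Cr/\sqrt\nu\le CD\psi(\nu).$$

Since $\psi(r)\le C\psi(\nu)$, this proves (10).

For (11), use the densities of Lemma 7. Each is at most $3b$, so the law of the sample has Kullback–Leibler divergence at most $n\log3$ from $\gamma^{\otimes n}$. By Fano's inequality, any rule for identifying a uniformly chosen member errs with probability at least $1-(n\log3+\log2)/(4n)\ge1/2$. Applying this to the member nearest to $\tilde f$ gives (11). ∎

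For fixed $D$ and $\Lambda$ and $d\to\infty$, it follows that uniformly consistent estimation is possible if and only if $n/d\to\infty$.

## 6 Conclusions

For bounded log-concave tilts of a Gaussian, the factorization behind the density rodeo follows, approximately, from a bound on the second moment deficit. The first two moments supply the directions. A rotation is necessary, since $g$ may be a function of $x_1+\dots+x_d$.

Three limitations remain.

* The upper and lower bounds differ by the square of an iterated logarithm. Corollary 1 also requires a lower bound on the volume and uses $\mathcal I(K)+2$ in place of $\mathcal I(K)$. The conjecture of [13] is therefore not settled here in its exact form.
* The baseline is known, and the constants depend on $\Lambda$.
* The estimator that attains (10) has running time polynomial in $d$ only when $n/d$ is bounded. The fully polynomial version in Proposition 1 has a larger sample size bound when $\epsilon$ is small.

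## A Results Used

Besides the Gaussian Poincaré and concentration inequalities and the inequalities of McDiarmid and Fano, we use the following.

**(T1) Prékopa** (see [21]). Marginals of log-concave functions are log-concave.

**(T2) Brascamp–Lieb** [21]. A density proportional to $e^{-V}b$ with $V$ convex has covariance $\preceq\mathrm{Id}$. If $V$ is $C^2$, the covariance is $\preceq\mathbf E(\mathrm{Id}+\nabla^2V)^{-1}$.

**(T3) Ehrhard** [22]. The map $K\mapsto\Phi^{-1}(\gamma(K))$ is concave under Minkowski convex combinations of convex sets of positive measure.

**(T4) Ledoux** [23]. For a polyhedron, $\|\mathbf 1_K-P_t\mathbf 1_K\|_1\le2\sqrt t\,S(K)$.

**(T5) Bakry–Ledoux** [24]. For polyhedra $K\subseteq K'$, the quantity $\min\{\gamma(K),\gamma(K'\setminus K)\}$ is at most an absolute constant times the Gaussian surface measure of $\partial K\cap\operatorname{int}K'$. This follows from the Gaussian isoperimetric inequality for $\gamma$ conditioned on $K'$.

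**(T6) Sudakov** (see [25]). If $u_1,\dots,u_N$ are $\alpha$-separated, then $\alpha\sqrt{\log N}\le C\int\max_i\langle u_i,x\rangle\,d\gamma$.

**(T7) Yatracos** (see [26]). Given densities $f_1,\dots,f_N$ and $n'$ observations from any density $f$, choose the candidate whose probabilities of the sets $\{f_i>f_j\}$ are uniformly closest to the empirical ones. Its expected $L^1$ error is at most $3\min_i\int|f_i-f|+C\sqrt{\log(2N)/n'}$.

**(T8) Sub-Gaussian sample moments** (see [25]). If $f\le\Lambda b$, then $X$ is sub-Gaussian with a constant depending only on $\Lambda$. Hence $\mathbf E\|\widehat M-M\|_{\rm op}\le C\sqrt{d/n}$ for $n\ge d$. If $\log(nd)\le n$, then $\max_j|\widehat M_{jj}-M_{jj}|\le C\sqrt{\log(nd)/n}$ with probability at least $1-1/n$.

## B Proofs

**Proof of Lemma 1.** Since $\operatorname{div}(xb)=(d-|x|^2)b$, the divergence theorem gives $\mathcal I(K)=\sum_ih_i\sigma_i$.

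We follow Nazarov [20] and consider the prisms $W_i=\{x+su_i:x\in\text{facet }i,\ s>0\}$. They are disjoint, because $x$ is the point of $K$ nearest to $x+su_i$. Integrating in $s$ gives

$$\gamma(W_i)=\sigma_i\frac{1-\Phi(h_i)}{\Phi'(h_i)},\qquad\int_{W_i}\langle u_i,x\rangle\,d\gamma=\sigma_i .$$

Summing the second identity proves the last bound in (7).

The ratio in the first identity is at least $c/(1+h_i)$ for $h_i\ge0$, and at least $c(1+|h_i|)$ for $h_i<0$. Therefore

$$\sum_{h_i<0}(1+|h_i|)\sigma_i\le C,\qquad\sum_{h_i\ge0}\frac{\sigma_i}{1+h_i}\le C.$$

The first inequality gives $\sum_i|h_i|\sigma_i\le\mathcal I(K)+C$. For $S_+=\sum_{h_i\ge0}\sigma_i$, the second inequality and Cauchy–Schwarz give $S_+^2\le C(S_++\bar{\mathcal I}(K))$. This proves (7).

By (T4), $\|\mathbf 1_K-P_t\mathbf 1_K\|_1\le C\sqrt{t\bar{\mathcal I}(K)}$ for polyhedra. A convex set of positive measure is, up to a null set, a decreasing limit of polyhedra. The bound passes to the limit by dominated convergence. Now (8) follows from (6) and Cauchy–Schwarz. ∎

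**Proof of Lemma 2.** We may assume that $Dt$ is below a small constant. We may also assume that $g$ is not constant, so that $U=U_t<1$.

*Step 1: the thresholded set loses little mass.* Put

$$q(s)=(\gamma\otimes\omega)\{U>\Phi(s)\}.$$

We have $U(x,z)=\gamma\big((K_z-e^{-t}x)/\sqrt{1-e^{-2t}}\big)$, and $\{(x,z):x\in K_z\}$ is convex. By (T3), the set $\{(x,z,s):U(x,z)>\Phi(s)\}$ is convex. By (T1), $q$ is log-concave. For a standard normal variable $Z$,

$$\mathbf Eq(Z)=\iint U\,d\gamma\,d\omega=1.$$

For $s\in\{0,1\}$ we have $|\mathbf 1\{U>\Phi(s)\}-U|\le C\min(U,1-U)\le C|\mathbf 1_{K_z}-U|$. So (8) gives $|q(s)-1|\le C\sqrt{Dt}$, and

$$\ell:=\log\big(q(0)/q(1)\big)\le C\sqrt{Dt}.$$

A supporting line of $\log q$ at $0$ has slope $-\lambda$ with $0\le\lambda\le\ell$. Hence

$$1=\mathbf Eq(Z)\le q(0)\,\mathbf Ee^{-\lambda Z}\le q(0)e^{\ell^2/2}.$$

Concavity on $[0,1]$ also gives $q(t)\ge q(0)e^{-t\ell}$. Thus

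$$q(t)\ge1-CDt.\tag{12}$$

*Step 2: dilation changes little.* Let $g^t(x)=g(e^{-t}x)$. We claim that

$$\int g^t\,d\gamma\le1+CDt,\qquad\|g^t-g\|_1\le CDt.\tag{13}$$

Write $g=\Lambda e^{-V}$ with $V\ge0$ convex. For $a\ge1$ put

$$G(a)=\int g(x/a)\,d\gamma,\qquad G_0(a)=\Lambda\int e^{-aV(x/a)}\,d\gamma .$$

Then $G_0\le G\le G_0+\Lambda(a-1)$ and $G_0(1)=G(1)=1$. A change of variables gives $G'(1)=\mathcal I(g)\le D$. The function $aV(x/a)$ is jointly convex, so $G_0$ is log-concave by (T1). Therefore $G_0(a)\le e^{D(a-1)}$. Taking $a=e^t$ proves the first part of (13).

For a convex set $K$, the set $\widetilde K=\bigcup_{a\ge1}aK$ is convex, and $e^t\widetilde K\subseteq\widetilde K$. Convexity along rays gives $K\setminus e^tK\subseteq\widetilde K\setminus e^t\widetilde K$. Since $\frac d{ds}\gamma(e^s\widetilde K)=\mathcal I(e^s\widetilde K)\ge-1$, we get $\gamma(K\setminus e^tK)\le t$. Integrating over the level sets gives $\int(g-g^t)_+\,d\gamma\le\Lambda t$. Together with the first part, this proves (13).

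*Step 3: conclusion.* If $e^{-t}x\notin K_z$, a separating hyperplane shows that $U(x,z)\le1/2$. Hence $g_A\le g^t$. By (12) and (13),

$$\|g^t-g_A\|_1\le\int g^t\,d\gamma-q(t)\le CDt.$$

The second part of (13) finishes the proof. ∎

**Proof of Lemma 3.** Let $e_i=u_i'-u_i$. Choose $\lambda$ so large that $\lambda\alpha/2$ exceeds the logarithm of the number of terms. For $0\le s\le1$ put

$$a_i(s,x)=\langle u_i+se_i,x\rangle-h_i(s),\qquad G_s=\lambda^{-1}\log\sum_ie^{\lambda a_i},\qquad p_i=e^{\lambda(a_i-G_s)}.$$

Define the offsets by $h_i(0)=h_i$ and

$$\dot h_i(s)=\frac{\int\langle e_i,x\rangle\,p_i\,d\gamma}{\int p_i\,d\gamma}.$$

The right side is smooth in $s$ and the offsets. It is bounded by $2\lambda\alpha$, by Gaussian integration by parts and $|\nabla p_i|\le2\lambda p_i$. So the system has a solution on $[0,1]$.

Each $p_i$ is log-concave in $x$, and $\sum_ip_i=1$. Also $\partial_sG_s=\sum_ip_i(\langle e_i,x\rangle-\dot h_i)$. By Jensen's inequality and (T2),

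$$\|\partial_sG_s\|_2^2\le\sum_i\int p_i\,(\langle e_i,x\rangle-\dot h_i)^2\,d\gamma\le\sum_i|e_i|^2\int p_i\,d\gamma\le\alpha^2 .$$

Thus $\|G_1-G_0\|_2\le\alpha$. With $h_i'=h_i(1)$, both $|G_0-F_0|$ and $|G_1-F_1|$ are at most $\alpha/2$. ∎

**Proof of Lemma 4.** All constants in this proof are absolute. Recall that $\eta=t^2$. If $\gamma(K)\le\eta$, take $Q=0$. Otherwise, at the cost of an error $\eta$, we may take $K$ to be a polyhedron with $\gamma(K)>\eta$ and $\bar{\mathcal I}(K)\le2/\eta$.

*Step 1: remove the distant facets.* Let $K'$ be defined by the constraints with $h_i\le h_*=C_1\eta^{-2}$. By (7), the other facets have total surface measure at most $C\eta/C_1$. For $C_1$ large, (T5) gives $\gamma(K'\setminus K)\le\eta$. If no constraint remains, set $\varphi=1$ and go to Step 3.

The function $\max_{h_i\le h_*}\langle u_i,x\rangle_+$ is 1-Lipschitz and is at most $h_*$ on $K$. By Gaussian concentration, its mean $w$ satisfies

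$$w\le h_*+\sqrt{2\log(1/\eta)}\le C\eta^{-2}.$$

*Step 2: pass to a smooth function.* Let $F_0=\max_{h_i\le h_*}(\langle u_i,x\rangle-h_i)$, so that $K'=\{F_0\le0\}$. Take a maximal $\eta^4$-separated subset of the remaining normals. By (T6), its size $N$ satisfies $\log N\le C\eta^{-12}$. Apply Lemma 3 and merge terms with equal slopes. This gives a maximum $F_1=\max_j(\langle v_j,x\rangle-c_j)$ of at most $N$ terms, with $|v_j|=1$ and $\|F_0-F_1\|_2\le2\eta^4$. Hence

$$\gamma\{|F_0-F_1|>\eta^3\}\le2\eta .$$

Almost everywhere $|\nabla F_0|=1$. By (7), almost every sublevel set of $F_0$ has surface area at most $w$. The coarea formula gives

$$\gamma\{|F_0|\le2\eta^3\}\le4\eta^3w\le C\eta .$$

Outside these two sets, $F_1\le-\eta^3$ on $K'$ and $F_1\ge\eta^3$ off $K'$. Put

$$\beta=\eta^{-3}\log(N/\eta)\le C\eta^{-15},\qquad Y(x)=\sum_je^{\beta(\langle v_j,x\rangle-c_j)},\qquad\varphi=e^{-Y}.$$

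Outside the two sets, $Y\le\eta$ on $K'$ and $Y\ge1/\eta$ off $K'$. Therefore $\|\mathbf 1_K-\varphi\|_1\le C\eta$.

*Step 3: bound the Hermite coefficients.* Let $\|T\|_\wedge$ be the least value of $\sum|a_l|$ over all expansions $T=\sum_la_l\,v_{l1}\otimes\dots\otimes v_{lj}$ with unit vectors. As in the smooth approximations of Bentkus [18], the derivatives of $\varphi$ have bounds that do not involve the number of terms. Indeed $\|\nabla^jY\|_\wedge\le\beta^jY$. Faà di Bruno's formula writes $\nabla^j\varphi$ as a sum over the at most $j!$ partitions of $\{1,\dots,j\}$. A partition with $p$ blocks contributes a tensor of norm at most $\beta^jY^pe^{-Y}\le\beta^jj!$. Hence

$$\|\nabla^j\varphi(x)\|_\wedge\le\beta^j(j!)^2 .$$

The Hermite expansion of $P_t\varphi$ is

$$P_t\varphi=\sum_{j\ge0}\frac{e^{-jt}}{j!}\Big\langle\int\nabla^j\varphi\,d\gamma,\ \mathrm{He}_j\Big\rangle .$$

The terms with $j>k$ have total $L^2$ norm at most $e^{-kt}\le\eta$. The rest is a combination of functions $H_{\mathbf v}$ whose absolute coefficients sum to at most $(k+1)(C\eta^{-15}k^2)^k$. This is at most $B$ if $a_0$ is large.

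*Step 4: sample the terms.* The truncated series is thus the mean of a random function $\pm BH_{\mathbf v}$, which has $L^2$ norm at most $B$. As in Maurey's argument [19], some average of $m$ independent copies is within $B/\sqrt m\le\eta$ of the mean. Rounding every vector to the net adds at most $Bk\cdot\eta/(kB)=\eta$. The result $Q$ lies in $\mathcal Q_t$. Since $P_t$ contracts $L^1(\gamma)$, we get $\|P_t\mathbf 1_K-Q\|_1\le C\eta$. ∎

**Proof of Lemma 5.** Let $Q_z$ be the member of $\mathcal Q_t$ closest to $U_t(\cdot,z)$ in $L^1(\gamma)$, with ties broken by a fixed order. By (6), the levels with $\bar{\mathcal I}(K_z)>t^{-2}$ have $\omega$-measure at most $CDt^2$. On those levels the distance is at most $1$, and on the others Lemma 4 applies. So

$$\iint|U_t(x,z)-Q_z(x)|\,d\gamma\,d\omega\le CDt^2 .$$

The threshold $\theta_t$ is at distance more than $t/8$ from both $1/2$ and $\Phi(t)$. By Markov's inequality, $\{(x,z):Q_z(x)>\theta_t\}$ differs from a set $A$ as in Lemma 2 by measure at most $CDt$. Therefore

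$$\Big\|g-\int\mathbf 1\{Q_z>\theta_t\}\,\omega(dz)\Big\|_1\le CDt .$$

Replace the integral by an average over $L$ independent levels drawn from $\omega/\Lambda$. The result lies in $\mathcal G_{d,t}$, and the expected additional error is at most $\Lambda/\sqrt L\le\Lambda t$. ∎

**Proof of Lemma 6.** Let $0<\tau\le1$, $\rho=e^{-\tau}$ and $\sigma^2=1-\rho^2\ge\tau/2$. If $X\sim f$ and $Z\sim\gamma$ are independent, then $Y=\rho X+\sigma Z$ has density $(P_\tau g)b$. Write $P_\tau g=e^{-V}$ and $\mathcal H=\nabla^2V$. By (T1), $\mathcal H\succeq0$. Differentiating the convolution gives

$$\mathrm{Id}+\mathcal H(y)=\sigma^{-2}\mathrm{Id}-\rho^2\sigma^{-4}\operatorname{Cov}(X\mid Y=y)\preceq\sigma^{-2}\mathrm{Id}.$$

It follows that $(\mathrm{Id}+\mathcal H)^{-1}\preceq\mathrm{Id}-\sigma^2\mathcal H$. Since $\operatorname{Cov}Y=\mathrm{Id}-\rho^2(\mathrm{Id}-\Sigma)$, (T2) yields

$$\mathbf E\mathcal H(Y)\preceq\sigma^{-2}(\mathrm{Id}-\Sigma).$$

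Gaussian integration by parts gives

$$\mathbf E\big[\nabla V\nabla V^T-\mathcal H\big](Y)=\int\nabla^2P_\tau g\,d\gamma=\mathbf EYY^T-\mathrm{Id}\preceq\mu\mu^T .$$

Adding the last two displays and using $P_\tau g\le\Lambda$, we obtain for every $v$

$$\|\partial_vP_\tau g\|_2^2\le\Lambda\,\mathbf E\langle v,\nabla V(Y)\rangle^2\le2\Lambda\,v^TMv/\tau .$$

Apply the Poincaré inequality to $\Pi_FP_\tau g$ in the variables of $F\cap E^\perp$, and use (8) twice. This gives

$$\|\Pi_Fg-\Pi_Eg\|_1\le C\sqrt{D\tau}+\sqrt{2\Lambda\Delta/\tau}.$$

If $0<\Delta\le D$, take $\tau=\sqrt{\Delta/D}$. If $\Delta=0$, let $\tau\to0$. If $\Delta>D$, the claim is trivial. ∎

**Proof of Lemma 7.** The construction is a softened version of the random polytopes in [20, 6]. We choose a small constant $c_0\le1/4$, then a large constant $A_0$, and last the constant $c$ in $n\le e^{cd}$. Since $16d\le e^{cd}$, we may take $d$ as large as we like.

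*Step 1: spherical caps.* For a unit vector $v$ put $\zeta_v(x)=\sqrt d\,\langle v,x\rangle/|x|$. Under $\gamma$ these variables are independent of $|x|$. Each has a log-concave density $\chi(s)\propto(1-s^2/d)_+^{(d-3)/2}$. We have $\chi(0)\asymp1$, and $-\chi'/\chi\in[s/2,2s]$ for $0\le s\le\sqrt{d/2}$. Let $\bar F(s)=\gamma\{|\zeta_v|>s\}$. It follows that for $2\le T\le\sqrt d/4$,

$$\bar F(T-2/T)\asymp\bar F(T)\asymp\bar F(T+1/T),\qquad\log(1/\bar F(T))\asymp T^2 .$$

Let $N=\lceil(A_0n/d)^2\rceil$ and $p=c_0/N$, and define $T$ by $\bar F(T)=p$. Then $T$ lies in the stated range, and $T^2\asymp\log N\asymp\log(n/d)$.

Suppose that $|\langle v,v'\rangle|\le T^{-2}$. The joint density of $(\zeta_v,\zeta_{v'})$ is at most

$$C\Big(1-\frac{s^2+s'^2}{d(1+T^{-2})}\Big)_+^{(d-4)/2}\le C\chi(\vartheta s)\chi(\vartheta s'),\qquad\vartheta^2=\frac{d-4}{(d-3)(1+T^{-2})}.$$

Here we used $1-a-a'\le(1-a)(1-a')$ and Bernoulli's inequality. Since $\vartheta T\ge T-2/T$,

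$$\gamma\{|\zeta_v|>T,\ |\zeta_{v'}|>T\}\le Cp^2 .\tag{14}$$

*Step 2: the densities.* For a set $A$ of $N$ unit vectors, define

$$\|x\|_A=\max\Big\{\frac{T|x|}{\sqrt d},\ \max_{v\in A}|\langle v,x\rangle|\Big\},\qquad V_A=\kappa T(\|x\|_A-T)_+,\qquad g_A=\frac{e^{-V_A}}{Z_A},$$

where $\kappa=c_1\min(1,D/T^2)$ with $c_1\le1$, and $Z_A$ is the normalizing constant.

The function $V_A$ is convex. It vanishes when $|x|\le\sqrt d$ and $\max_A|\zeta_v|\le T$. So $1\ge Z_A\ge(1-c_0)/2\ge1/3$, and $g_A\le3$. Integration by parts gives

$$\mathcal I(g_A)=\int\langle x,\nabla V_A\rangle g_A\,d\gamma\le3\kappa T\int\|x\|_A\,d\gamma\le C\kappa T^2\le D$$

if $c_1$ is small. Thus $g_Ab\in\mathcal F_d(D,3)$.

*Step 3: separation.* For two such sets $A,A'$, let

$$\Omega_0=\Big\{\max_{A\cup A'}|\zeta_v|\le T\Big\},\qquad\Omega_1=\Big\{\max_A|\zeta_v|>T+\tfrac1T,\ \max_{A'}|\zeta_v|\le T\Big\}.$$

Always $\gamma(\Omega_0)\ge1/2$. Suppose that $\gamma(\Omega_1)\ge c$.

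The shell $\sqrt d\le|x|\le\sqrt d+1$ has measure at least $c$ and is independent of both events. Within the shell, on either event,

$$V_{A'}=\kappa T^2\big(|x|/\sqrt d-1\big)\le D/\sqrt d\le1,$$

so $g_{A'}\ge1/e$ there. Within the shell, the ratio $g_A/g_{A'}$ equals $Z_{A'}/Z_A$ on $\Omega_0$, and is at most $e^{-\kappa}Z_{A'}/Z_A$ on $\Omega_1$. On one of the two it differs from $1$ by at least $c\kappa$. Hence $\|g_A-g_{A'}\|_1\ge c\kappa$.

*Step 4: many separated sets.* Suppose first that $n\ge d^2$, so that $N\ge A_0^2n$. Draw all vectors independently and uniformly. Then

$$\mathbf E\gamma(\Omega_1)=\big(1-(1-\bar F(T+1/T))^N\big)(1-p)^N\ge c.$$

Changing one vector changes $\gamma(\Omega_1)$ by at most $p$. By McDiarmid's inequality, $\gamma(\Omega_1)$ falls below half its mean with probability at most $e^{-cN}$. For $A_0$ large, a union bound over pairs yields $e^{4n}$ separated sets.

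Now suppose that $n<d^2$, so that $T^2\le C\log(A_0d)$. Random selection gives $\exp(cd/T^4)$ unit vectors with inner products at most $T^{-2}$ in absolute value. Divide them into $N$ blocks of equal size $N'\ge\exp(c'd/T^4)$, discarding any remainder. A greedy choice gives at least $(N')^{N/2}2^{-N}$ sets, each with one vector from every block, any two of which differ in at least $N/2$ blocks. The logarithm of this number is at least

$$cNd/T^4\ge c'd\sqrt N\ge c'A_0n\ge4n .$$

For any two of these sets, (14) gives

$$\gamma(\Omega_1)\ge\tfrac N2\big(\bar F(T+1/T)-2CNp^2\big)\ge c,$$

provided that $c_0$ is small. ∎

**Proof of Theorem 1.** (a) We may assume that $r\ge r_0$. By Lemma 5 with $t=t_r$, there is a function $g^*$ of at most $\sqrt r$ linear forms with $\|g-g^*\|_1\le CD\psi(r)$. Let $F$ be spanned by $E$ and the directions of these forms. Since $\Pi_Fg^*=g^*$,

$$\|g-\Pi_Fg\|_1\le2\|g-g^*\|_1\le CD\psi(r).$$

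The space $F\cap E^\perp$ has dimension at most $\sqrt r$. By the hypothesis and (5), the trace of $M$ on it is at most $CD/\sqrt r$. Lemma 6 gives

$$\|\Pi_Fg-\Pi_Eg\|_1\le C\sqrt D\,r^{-1/8}\le CD\psi(r).$$

This proves (9). The leading eigenspace qualifies because $M\succeq0$ implies $\lambda_{r+1}(M)\le\operatorname{tr}M/r$.

(b) Let $d=r^2$. We may assume that $D\le r$. Use Steps 1 and 2 of the proof of Lemma 7, with $N=d$ and $A$ the standard basis. Then $\kappa\asymp\min(1,D/\log r)$.

Take $A'=\emptyset$ in Step 3. By (14), $\gamma(\Omega_1)\ge c$. At each radius in the shell, $g_A$ has a constant value $\xi\ge1/e$ on $\Omega_0$, and is at most $e^{-\kappa}\xi$ on $\Omega_1$. Hence $\|g_A-1\|_1\ge c\kappa$.

By symmetry, $M=(\mathcal I(g_A)/d)\,\mathrm{Id}$, and $\mathcal I(g_A)\le C\log r$. Let $\tilde g$ depend only on $x_F$, where $\dim F\le r$. Lemma 6 with $E=\{0\}$ gives

$$c\kappa\le2\|g_A-\tilde g\|_1+\|\Pi_Fg_A-1\|_1\le2\|g_A-\tilde g\|_1+C(r^{-1}\log^2r)^{1/4}.$$

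For large $r$ the last term is below $c\kappa/2$. ∎

**Proof of Corollary 1.** Apply Theorem 1(a) to $g=\mathbf 1_K/\gamma(K)$, with $\Lambda=3/a$ and $D=\bar{\mathcal I}(K)/a$. With $r$ of the stated size, the leading eigenspace $E$ satisfies $\|\mathbf 1_K-\Pi_E\mathbf 1_K\|_1\le\epsilon/2$. The set $K^*=\{\Pi_E\mathbf 1_K>1/2\}$ is convex by (T1), and $\gamma(K\triangle K^*)\le\epsilon$. ∎

**Proof of Proposition 1.** Take $r=\lceil\exp\{C(D/\epsilon)\log^2(2D/\epsilon)\}\rceil$, so that the bound (9) is at most $\epsilon/4$. Form $\widehat E$ as in Figure 1, with this $r$. By the first part of the proof of Theorem 2, $\mathbf E\int|f-f_{\widehat E}|\le\epsilon/2$ once $n\ge Cdr^2/\epsilon^2$.

Let $\bar g=\Pi_{\widehat E}g$, $\tau=c\epsilon^2/D$ and $k=\lceil\tau^{-1}\log(C/\epsilon)\rceil$. By (8), the Hermite series of $P_\tau\bar g$ truncated at degree $k$ is within $C\sqrt{D\tau}+e^{-k\tau}\sqrt\Lambda\le\epsilon/4$ of $\bar g$ in $L^1(\gamma)$.

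This series has at most $(r+1)^k$ coefficients in an orthonormal basis. Estimate each from the second half of the sample by a sample mean, multiplied by $e^{-j\tau}$ in degree $j$. Since $\bar g\le\Lambda$, the total variance is at most $C(r+1)^k/n$. Under the stated condition this is at most $\epsilon^2/16$. In particular there are at most $n$ coefficients, so the computation is polynomial in $n$. ∎

**Proof of Proposition 2.** Here $\mathcal I(g)\le|R|$, and $M_{jj}=0$ for $j\notin R$. By (T8), $\max_j|\widehat M_{jj}-M_{jj}|\le\lambda$ with probability at least $1-1/n$. On this event $\widehat R\subseteq R$, and $M_{jj}\le2\lambda$ for $j\notin\widehat R$. Apply Lemma 6 to the coordinate subspaces of $\widehat R$ and $R$, with $\Delta\le2|R|\lambda$. ∎

## References

[1] H. Liu, J. Lafferty and L. Wasserman. Nonparametric density estimation in high dimensions using the rodeo. Carnegie Mellon University.

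[2] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *The Annals of Statistics*, 44, 2016.

[3] M. Xu and R. J. Samworth. High-dimensional nonparametric density estimation via symmetry and shape constraints. *The Annals of Statistics*, 49, 2021.

[4] R. A. Vandermeulen, W. M. Tai and B. Aragam. Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685, 2024.

[5] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research*, 7, 2006.

[6] A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[7] V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.

[8] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. *FOCS*, 2010.

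[9] M. Xu, M. Chen and J. Lafferty. Faithful variable screening for high-dimensional convex regression. *The Annals of Statistics*, 44, 2016.

[10] G. De Philippis and A. Figalli. Rigidity and stability of Caffarelli's log-concave perturbation theorem. *Nonlinear Analysis*, 154, 2017.

[11] T. Courtade and M. Fathi. Stability of the Bakry–Émery theorem on $\mathbf R^n$. *Journal of Functional Analysis*, 279, 2020.

[12] O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation*, 91, 2022.

[13] A. De, S. Nadimpalli and R. Servedio. Convex influences. *ITCS*, 2022.

[14] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

[15] A. De, S. Nadimpalli, R. O'Donnell and R. Servedio. Sparsifying suprema of Gaussian processes. Preprint, 2024.

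[16] Optimal sparsification of Gaussian processes. Preprint, 2026. Cited from memory, for attribution only.

[17] B. Merriman, J. Bence and S. Osher. Motion of multiple junctions: a level set approach. *Journal of Computational Physics*, 112, 1994.

[18] V. Bentkus. Smooth approximations of the norm and differentiable functions with bounded support in Banach space $l_\infty^k$. *Lithuanian Mathematical Journal*, 30, 1990.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[20] F. Nazarov. On the maximal perimeter of a convex set in $\mathbf R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[21] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

[22] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53, 1983.

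[23] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques*, 118, 1994.

[24] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[26] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
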